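\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\newcommand{\sh}{\mathsf{s}}
\newcommand{\ch}{\mathsf{c}}
\newcommand{\tnh}{\mathsf{t}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{On the Complexity of Minimum-Shear and\\ Minimum-Attention Covariance Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider steering the covariance of a noise-free ensemble by a time-varying quadratic potential, and ask when the least {\em shear} and the least {\em attention} can be computed. Minimum shear is NP-hard to compute, to inverse-polynomial accuracy, even when both boundary covariances lie in an arbitrarily small fixed neighborhood of the identity. Minimum attention has instead a sharp threshold, at condition number $\kappa_*=11.016\ldots$, which does not depend on the dimension. If the condition numbers of the boundary covariances are at most a fixed $\kappa<\kappa_*$, there is exactly one extremal, and it can be computed in polynomial time. For every fixed $\kappa>\kappa_*$ the problem is NP-hard, and minimizers need not be unique even modulo symmetry.
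\end{abstract}

\section{Introduction}

Steering a covariance with least control energy is a model of a tractable problem: it is convex in suitable variables, and Riccati equations deliver its unique solution \cite{CGP}. Brockett's {\em attention} \cite{Brockett97} prices the sensitivity of a control law instead of its size, and for this cost no convex formulation is apparent \cite{Attention}. Recently, Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{Shear} proposed to measure sensitivity by {\em shear}, the spread of the eigenvalues of a symmetric gain. For a smoothed version of this cost they proved that minimizers exist and obey an isospectral Lax equation, and they computed extremals by shooting. They left uniqueness open. It is natural to hope that so much structure makes the problem tractable, and that shear and attention, being equivalent norms, are alike in this respect.

In the present work we determine, for each of the two costs, the condition number of the boundary covariances at which intractability sets in. For shear that number is $1$. Computing the minimum shear to inverse-polynomial accuracy is NP-hard in every neighborhood of the identity, and the same holds for the smoothed cost of \cite{Shear} when its sharpness parameter is polynomially large (Theorem \ref{thm:shear}). For attention that number is
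\[
\kappa_*=e^{2s_*}=11.016\ldots,\qquad\mbox{where } s_*\tanh s_*=1,\quad s_*>0 .
\]
Under any fixed bound below $\kappa_*$, and in every dimension, the shooting equations have exactly one solution, and Newton continuation finds it in polynomial time. Under any fixed bound above $\kappa_*$ the problem is NP-hard (Theorem \ref{thm:att}). Thus, unless $\mathrm{P}=\mathrm{NP}$, replacing attention by shear gives up an entire range of efficiently solvable problems.

The two transitions have different causes. Attention charges for every eigenvalue of the gain. It pays to rotate an ensemble, rather than squeeze it through a round shape, only when the ensemble is elongated enough, and the choice of the sense of rotation then encodes a maximum cut. Shear charges only for the extreme eigenvalues. The remaining directions can be stirred for free, and the area that they sweep out helps the expensive directions. This hides a matrix isoperimetric problem, and with it graph coloring, in arbitrarily small motions.

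The closest earlier works are \cite{Shear} and its sequel \cite{Steering}, which derives the extremal equations for attention and points out that the problem is not convex. Extremals that are products of two exponentials are classical in geometric control \cite{Brockett99,BCG}, and Ning \cite{Ning} studied such covariance paths for a quadratic cost on non-symmetric gains. The attention metric belongs to the family of Hiai and Petz \cite{HP}, and Lemma \ref{lem:static} exhibits it as a Cheeger deformation \cite{Cheeger} of the affine-invariant metric. Discrete choices of rotation also cause non-uniqueness in scaling-rotation geometry \cite{GJS}. Our reductions are in the tradition surveyed in \cite{BT}; they borrow the use of unimodular unknowns from robust control \cite{TO}, and Fourier series from Hurwitz's proof of the isoperimetric inequality.

\section{Problem formulation}

We follow the setting of \cite{Shear}. Particles in $\mathbb R^n$ move by $\dot x=A_tx$, where the symmetric gain $A_\cdot\in L^2$ is the control, and their covariance obeys\footnote{$\mathbb S(n)$, $\mathbb S_0(n)$, $\mathbb S_+(n)$ are the symmetric, traceless symmetric, and positive definite matrices. We write $\sym$ and $\skw$ for symmetric and skew parts, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\trace(X^\top Y)$. Matrix inequalities are in the semidefinite order.}
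\begin{equation}\label{eq:Lyap}
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t,\quad t\in[0,1].
\end{equation}
The boundary values $\Sigma_0,\Sigma_1\in\mathbb S_+(n)$ are given and have equal determinants. With $f^{\rm cond}(A):=\lambda_{\max}(A)-\lambda_{\min}(A)$, the minimum attention and the minimum shear are
\[
\mathcal A(\Sigma_0,\Sigma_1):=\inf\int_0^1\trace(A_t^2)\,dt,\qquad
\mathcal S(\Sigma_0,\Sigma_1):=\inf\int_0^1f^{\rm cond}(A_t)\,dt .
\]
The smoothed cost of \cite{Shear} is
\[
J_\theta(A_\cdot):=\int_0^1g_\theta(A_t)^2dt,\qquad
g_\theta(A):=\frac1\theta\log\big(\trace(e^{\theta A})\trace(e^{-\theta A})\big).
\]
Since $0\le g_\theta-f^{\rm cond}\le2\theta^{-1}\log n$, and time can be reparametrized to even out the shear,
\begin{equation}\label{eq:smooth}
\mathcal S\le(\min J_\theta)^{1/2}\le\mathcal S+2\theta^{-1}\log n .
\end{equation}

\begin{problem}\label{problem}
Determine for which $\kappa>1$ the values $\mathcal S$ and $\mathcal A$ can be computed in polynomial time, given rational $\Sigma_0,\Sigma_1$ of arbitrary size $n$, with equal determinants and condition numbers at most $\kappa$.
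\end{problem}

\begin{remark}\label{rem:round}
In \cite{Shear} the gain is also required to be traceless. This changes none of the values: when the determinants agree, passing to the traceless part of $A_t$ preserves the endpoint, $f^{\rm cond}$ and $g_\theta$, and does not increase attention. Without that requirement, $\mathcal S$ and $\sqrt{\mathcal A}$ are defined for all pairs and satisfy the triangle inequality. Using constant gains between nearby matrices, we see that both are Lipschitz, with constant polynomial in $n$, on pairs with spectra in a fixed compact subset of $(0,\infty)$. We may therefore describe hard instances by real matrices. They can be rounded afterwards, and equality of the determinants restored by adjusting one diagonal entry.
\end{remark}

\section{Analysis}

The Hamiltonian for the attention cost is $\trace(A^2)-\trace(\Lambda(A\Sigma+\Sigma A))$, with symmetric costate $\Lambda$. Minimizers exist by the direct method, as in \cite{Shear}. They are normal extremals, because $A\mapsto A\Sigma+\Sigma A$ is onto $\mathbb S(n)$. Along an extremal, $L=\Lambda\Sigma$ satisfies \cite{Shear,Steering}
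\[
A=\sym L,\qquad \dot L=[L,A].
\]
Since $[L,A]$ is symmetric, $\Omega:=\skw L$ is constant, and $\dot L=[\Omega,L]$. The transition matrix is then $e^{t\Omega}e^{tL_0^\top}$, and $L_0^\top\Sigma_0=\Sigma_0L_0$ gives
\begin{equation}\label{eq:path}
\Sigma_t=e^{t\Omega}\,\Sigma_0e^{2tL_0}\,e^{-t\Omega},\qquad A_t=e^{t\Omega}(\sym L_0)e^{-t\Omega}.
\end{equation}
As $L_0$ has real spectrum, the terminal condition says that $L_0$ equals
\[
L(\Omega):=\tfrac12\log\big(\Sigma_0^{-1}e^{-\Omega}\Sigma_1e^{\Omega}\big).
\]
Thus, the extremals that join $\Sigma_0$ to $\Sigma_1$ correspond one-to-one to the skew solutions of
\begin{equation}\label{eq:fixed}
\Omega=\skw L(\Omega).
\end{equation}

\begin{lemma}\label{lem:static}
$\mathcal A$ is the minimum over skew matrices $\Omega$ of
\[
E(\Omega):=\|\Omega\|_F^2+\trace\big(L(\Omega)^2\big),
\]
and distinct minimizers of $E$ give distinct optimal controls.
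\end{lemma}

{\em Proof}: An extremal costs $E(\Omega)$, so $\mathcal A\ge\min E$. For any skew $\Omega$, the path $\Sigma_t$ in \eqref{eq:path} with $L_0=L(\Omega)$ has the right endpoints. Its velocity is $[\Omega,\Sigma]+2\Sigma^{1/2}H\Sigma^{1/2}$, with $H$ symmetric and similar to $L(\Omega)$. In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$, the gain that produces this velocity is
\[
A_{ij}=\frac{\sigma_j-\sigma_i}{\sigma_i+\sigma_j}\,\Omega_{ij}+\frac{2\sqrt{\sigma_i\sigma_j}}{\sigma_i+\sigma_j}\,H_{ij}.
\]
The squares of the two coefficients sum to one, so $\trace(A^2)\le E(\Omega)$. Equality forces $\Omega_{ij}=A_{ij}(\sigma_j-\sigma_i)/(\sigma_i+\sigma_j)$, so the control determines a minimizing $\Omega$. \hfill$\Box$

\medskip
We can now state the answer to Problem \ref{problem}.

\begin{thm}\label{thm:shear}
For every $\delta>0$ there is a polynomial $\varpi$ such that it is NP-hard to compute $\mathcal S(\Sigma_0,\Sigma_1)$ within additive error $1/\varpi(n)$, for rational pairs with equal determinants and $\|\Sigma_0-I\|,\|\Sigma_1-I\|\le\delta$. The same holds for $\min J_\theta$ with $\theta=\varpi(n)$.
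\end{thm}

\begin{thm}\label{thm:att}
Fix $\kappa>1$, and consider pairs with equal determinants and condition numbers at most $\kappa$.
\begin{itemize}
\item[(i)] If $\kappa<\kappa_*$, every such pair is joined by exactly one extremal of the attention cost, which is therefore the unique minimizer. For rational data, $\mathcal A$ and the matrices $\Omega,L_0$ in \eqref{eq:path} can be computed within $2^{-b}$ in time polynomial in $b$ and the length of the input.
\item[(ii)] If $\kappa>\kappa_*$, there is a polynomial $\varpi$ such that it is NP-hard to compute $\mathcal A$ within additive error $1/\varpi(n)$. Moreover, for every even $n\ge4$, some such pair has at least two minimizers although $\pm I$ are its only common orthogonal symmetries.
\end{itemize}
\end{thm}

The proofs occupy the next three subsections, and auxiliary symbols are local to each. In the two reductions, $O(\cdot)$ hides a factor that is polynomial in the size of the instance. This factor may depend on $\delta$ or $\kappa$, but not on the small or large parameters that we choose.

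\subsection{Shear near the identity}

Consider a small gain $\tau A_t$ with $A_t=O(1)$, and write
\[
\bar A:=\int_0^1A_t\,dt,\qquad K(A):=\frac12\iint_{u<t}[A_t,A_u]\,du\,dt .
\]
The transition matrix at $t=1$ is $e^{\tau\bar A}+\tau^2K(A)+O(\tau^3)$. The terminal covariance can be written uniquely as $e^{\tau\mathcal E}\Sigma_0e^{\tau\mathcal E}$ with $\mathcal E$ symmetric, and comparing terms gives
\begin{equation}\label{eq:endpoint}
\mathcal E(A)=\bar A+\tau\,\mathcal T(K(A))+O(\tau^2),
\end{equation}
where $X=\mathcal T(K)$ solves $X\Sigma_0+\Sigma_0X=[K,\Sigma_0]$. We choose $\Sigma_0$ so that $\mathcal T$ turns area swept in one block into stretching of two others.

Identify $\mathbb R^{2m}$ with $\mathbb C^m$, let $J$ be multiplication by $i$, and take $n=6m$. Fix a rational $0<\rho\le\min(\delta,1)/4$, and set
\[
\Sigma_0=I+\rho\,\Xi\otimes J,\qquad
\Xi=\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix},\qquad
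\gamma=\frac{\rho^3}{4-3\rho^2}.
\]
Then $\Sigma_0$ is symmetric and $\|\Sigma_0-I\|=\sqrt3\rho$. Let $\Pi=\diag(0,0,1)$. We claim that, for every skew $K$ of size $2m$, the first two diagonal blocks of $\mathcal T(\Pi\otimes K)$ are
\begin{equation}\label{eq:gadget}
\mathcal T(\Pi\otimes K)_{11}=-\mathcal T(\Pi\otimes K)_{22}=\gamma\sym(J^\top K).
\end{equation}
To check this, identify a complex $3\times3$ matrix $\xi'+i\xi''$ with $\xi'\otimes I+\xi''\otimes J$, so that $\Sigma_0$ becomes $\sigma=I+i\rho\Xi$. By linearity there are two cases.

If $K$ anticommutes with $J$, then $\mathcal T(\Pi\otimes K)=\xi\,(I\otimes K)$, where $\xi\sigma^\top+\sigma\xi=\Pi\sigma^\top-\sigma\Pi$. By uniqueness $\xi^\top=-\xi$, and both sides of \eqref{eq:gadget} vanish.

If $K$ commutes with $J$, then $J^\top K$ is symmetric and $\mathcal T(\Pi\otimes K)=\xi\,(I\otimes J^\top K)$, where $\xi\sigma+\sigma\xi=\rho[\Xi,\Pi]$. Put $Y_0=[\Xi,\Pi]$ and $Y_{j+1}=\Xi Y_j+Y_j\Xi$. From $\Xi^2=\mathbf 1\mathbf 1^\top-3I$ and $\Xi\mathbf 1=0$ we get $Y_3=-3Y_1$, and hence
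\[
\xi=\frac\rho2Y_0-\frac{i\gamma}{\rho}Y_1-\frac\gamma2Y_2 .
\]
The diagonals of $Y_0,Y_1$ vanish and that of $Y_2$ is $(-2,2,0)$. This proves \eqref{eq:gadget}.

Given $S\in\mathbb S_0(2m)$ and $H\in\mathbb S(2m)$, with $\|S\|\le\frac12$ and $\|H\|\le1$, call a path $B_t\in\mathbb S(2m)$ {\em admissible} if $\|B_t\|\le1$ and its mean is $S$. Define
\[
\mathsf K(B):=\sym\big(J^\top K(B)\big),\qquad
\mu(S,H):=\inf_{B\ \rm admissible}\lambda_{\max}\big(H-\mathsf K(B)\big).
\]
This is the isoperimetric problem mentioned in the introduction.

\begin{lemma}\label{lem:embed}
Let $S_\tau=\diag(I+\gamma\tau H,\,-I-\gamma\tau H,\,S)$ and $\Sigma_1=e^{\tau S_\tau}\Sigma_0e^{\tau S_\tau}$. Then $\det\Sigma_1=\det\Sigma_0$ and, for $\tau>0$ below an inverse polynomial in $m$,
\[
\mathcal S(\Sigma_0,\Sigma_1)=2\tau+2\gamma\tau^2\mu(S,H)+O(\tau^{5/2}).
\]
\end{lemma}

{\em Proof}: The determinants agree because $S_\tau$ is traceless. For the upper bound, let $B$ be admissible and put
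\[
A^0_t=\diag\big(I,\,-I,\,(1-\sqrt\tau)B_t+\sqrt\tau S\big).
\]
By \eqref{eq:endpoint}, the equation $\mathcal E(A^0+\tau Y)=S_\tau$ for a constant symmetric $Y$ reads
\[
Y=\gamma\diag(H,-H,0)-\mathcal T(K(A^0))+O(\tau).
\]
The error is continuous in $Y$, so Brouwer's theorem provides a solution. By \eqref{eq:gadget}, both $Y_{11}$ and $-Y_{22}$ equal $\gamma(H-\mathsf K(B))+O(\sqrt\tau)$. The third block of $A^0_t$ has norm at most $1-\sqrt\tau/2$. Hence the off-diagonal blocks of $\tau Y$ move the extreme eigenvalues by $O(\tau^2/\sqrt\tau)$, and
\[
f^{\rm cond}(A^0_t+\tau Y)=2+2\gamma\tau\lambda_{\max}(H-\mathsf K(B))+O(\tau^{3/2}).
\]

For the lower bound, take a nearly optimal gain $\tau A_t$. After reparametrizing time and adding a scalar gain of mean zero, we may assume that $aI\le A_t\le bI$, with constants satisfying $\tau(b-a)\le\mathcal S+\tau^3$. The upper bound gives $b-a\le2+O(\tau)$, and $\trace\bar A=0$ gives $a\le0\le b$. Thus \eqref{eq:endpoint} applies, and $\bar A=\diag(I,-I,S)+O(\tau)$. It follows that $b=1+O(\tau)$ and $a=-1+O(\tau)$.

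Now integrate the $(1,1)$ block of $(bI-A_t)^2\le(b-a)(bI-A_t)$ and the $(2,2)$ block of $(A_t-aI)^2\le(b-a)(A_t-aI)$. Both right sides integrate to $O(\tau)$, so $A$ is within $O(\sqrt\tau)$ of $\diag(I,-I,A_{33})$ in $L^2$. Since $\|S\|\le\frac12$, the path $B=S+(1-\eta)(A_{33}-\bar A_{33})$ is admissible for some $\eta=O(\tau)$. Therefore $K(A)=\Pi\otimes K(B)+O(\sqrt\tau)$, and \eqref{eq:endpoint}, \eqref{eq:gadget} give
\[
b-a\ge\lambda_{\max}(\bar A_{11})-\lambda_{\min}(\bar A_{22})
=2+2\gamma\tau\lambda_{\max}(H-\mathsf K(B))+O(\tau^{3/2}).
\]
This is the required lower bound. \hfill$\Box$

\begin{lemma}\label{lem:color}
Given a graph, one can construct in polynomial time $S,H$ as above and an inverse-polynomial $\zeta>0$, such that $\mu(S,H)\le-\zeta$ if the graph is $3$-colorable, and $\mu(S,H)\ge0$ otherwise.
\end{lemma}

{\em Proof}: First, we express coloring as a matrix inequality in unknown phases. Let $r$ be the number of edges and $q$ the number of vertices and edges together; we may assume that $q$ is large. Let $M$ be the $q\times r$ matrix whose column for the edge $e=\{u,v\}$ has ones in rows $u,v,e$ and zeros elsewhere. Put $p=q+r$ and $m=2p$. For a diagonal unitary $z$ of size $p$, define
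\[
C_0=\begin{bmatrix}0&M\\0&0\end{bmatrix},\quad
C=\begin{bmatrix}0&C_0^\top\\C_0&0\end{bmatrix},\quad
Z(z)=\begin{bmatrix}0&z\\z&0\end{bmatrix},\quad
\Theta(z)=Z(z)C+CZ(z)^* .
\]
Finally, let
\[
G=\diag(G_0,\,I_r,\,3qI_p),\qquad G_0^{-1}=q^4\mathbf 1\mathbf 1^\top+\tfrac1{6q}I_q .
\]
Both $G$ and $G^{-1}$ are $O(1)$. The matrix $\Theta(z)$ has two diagonal blocks of size $p$, and the second has norm $\|M\|\le\sqrt{3q}$. Taking a Schur complement in the first, we find for $\lambda\ge\frac34$ that
\[
\Theta(z)\le\lambda G\iff(z'M)^*G_0^{-1}(z'M)\le\lambda^2I,
\]
where $z'$ is the leading $q\times q$ block of $z$. The entries of $\mathbf 1^\top z'M$ are the sums $z_u+z_v+z_e$.

If the graph is $3$-colorable, color it by cube roots of unity and give each edge the third root. Then these sums vanish and $\Theta(z)\le\frac34G$. Conversely, $\Theta(z)\le2G$ gives $|z_u+z_v+z_e|\le2/q^2$. On each edge, $z_u/z_v$ is then within an absolute constant times $q^{-2}$ of $e^{\pm2\pi i/3}$. Divide by the phase of a root vertex in each component. Errors accumulate over fewer than $q$ edges, so rounding to cube roots of unity gives a proper coloring. Thus
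\begin{equation}\label{eq:LMI}
\mbox{$3$-colorable}\ \Rightarrow\ \exists z:\Theta(z)\le\tfrac34G,
\qquad
\exists z:\Theta(z)\le2G\ \Rightarrow\ \mbox{$3$-colorable}.
\end{equation}

Next, we expand the area in a Fourier series. A real symmetric $B_t$ acts on $\mathbb C^m$ by $x\mapsto N_tx+Z_t\overline x$, with $N_t$ Hermitian and $Z_t$ complex symmetric. In this proof the overline denotes complex conjugation. Put $R_t=[N_t,\,Z_t]$. The linear and antilinear parts of $B_t^2$ are $R_tR_t^*$ and $N_tZ_t+Z_t\overline{N_t}$. Hence $\|B_t\|\le1$ implies
\begin{equation}\label{eq:contraction}
R_tR_t^*\le I,\qquad \|N_tZ_t+Z_t\overline{N_t}\|\le2\trace(I-R_tR_t^*).
\end{equation}
Likewise, $\mathsf K(B)$ is the Hermitian matrix $\frac1{2i}\iint_{u<t}(R_tR_u^*-R_uR_t^*)\,du\,dt$. Substituting $R_t=\sum_k\hat R_ke^{2\pi ikt}$ and using Parseval's identity, we obtain
\begin{subequations}\label{eq:Fourier}
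\begin{align}
I-2\pi\mathsf K(B)&=\Delta+\sum_{k\ne0}\frac1k\big(\hat R_k\hat R_0^*+\hat R_0\hat R_k^*\big),\\
\Delta&:=\int_0^1(I-R_tR_t^*)\,dt+\hat R_0\hat R_0^*+\sum_{k\ne0,1}\Big(1-\frac1k\Big)\hat R_k\hat R_k^*\ \ge0 .
\end{align}
\end{subequations}
Let $D=\diag(1,\dots,p,-1,\dots,-p)$, let $\ell$ be a sufficiently large polynomial in $q$, and put $\epsilon=\ell^{-4}$. We choose
\[
Sx=\epsilon\,(\ell Dx+C\overline x),\qquad 2\pi H=I-\epsilon G .
\]

Suppose that the graph is $3$-colorable, and let $Z=Z(z)$ with $\Theta(z)\le\frac34G$. Define
\[
B^0_tx=e^{2\pi it}Z\overline x,\qquad
B^1_tx=\epsilon\ell Dx+\epsilon\big(C-e^{4\pi it}ZCZ\big)\overline x .
\]
Since $Z\overline Z=I$ and $DZ+ZD=0$, the matrix $B_t^0$ is a reflection that anticommutes with $B^1_t$. So $B=(1-\eta)B^0+B^1$ is admissible for $\eta=\max_t\|B_t^1\|^2=O(\epsilon^2\ell^2)$. By \eqref{eq:Fourier},
\[
2\pi(H-\mathsf K(B))=\epsilon(\Theta(z)-G)+O(\epsilon^2\ell^2)\le-\tfrac\epsilon8G,
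\]
and we can take $\zeta=\epsilon\lambda_{\min}(G)/(16\pi)$.

Finally, suppose that $\mu(S,H)<0$, so that $H\le\mathsf K(B)$ for some admissible $B$. Put $d=\trace\Delta$. Then $\sum_{k\ne1}\|\hat R_k\|_F^2\le2d$, and $\hat N_1=\hat N_{-1}^*$. Hence both $N_t$ and $Z_t-e^{2\pi it}\hat Z_1$ are $O(\sqrt d)$ in $L^2$, and $\hat Z_1\hat Z_1^*=I+O(d)$. Now \eqref{eq:Fourier} gives
\begin{equation}\label{eq:no}
\Delta+\epsilon\big(\hat Z_1C+C\hat Z_1^*\big)\le\epsilon G+O(\epsilon\ell\sqrt d).
\end{equation}
Taking traces yields $d=O(\epsilon+\epsilon^2\ell^2)=O(\epsilon)$. The first Fourier coefficient of $N_tZ_t+Z_t\overline{N_t}$ equals $\epsilon\ell(D\hat Z_1+\hat Z_1D)+O(d)$, and by \eqref{eq:contraction} it is $O(d)$. Therefore $D\hat Z_1+\hat Z_1D=O(1/\ell)$. So the $(j,k)$ entry of $\hat Z_1$ is $O(1/\ell)$ unless $|j-k|=p$. Being symmetric and nearly unitary, $\hat Z_1$ equals $Z(z)+O(1/\ell)$ for some diagonal unitary $z$. Then \eqref{eq:no} gives $\Theta(z)\le G+O(1/\ell)\le2G$, and the graph is $3$-colorable by \eqref{eq:LMI}. \hfill$\Box$

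\medskip
{\em Proof of Theorem \ref{thm:shear}}: Apply Lemma \ref{lem:embed} to the data of Lemma \ref{lem:color}. Choose an inverse-polynomial $\tau$ so small that $\|\Sigma_1-I\|<\delta$ and the error $O(\tau^{5/2})$ is at most $\frac12\gamma\tau^2\zeta$. Then $\mathcal S\le2\tau-\frac32\gamma\tau^2\zeta$ if the graph is $3$-colorable, and $\mathcal S\ge2\tau-\frac12\gamma\tau^2\zeta$ otherwise. The gap is inverse-polynomial, and $3$-colorability is NP-complete \cite{GJSt}. Remark \ref{rem:round} makes the data rational, and \eqref{eq:smooth} transfers the gap to $J_\theta$. \hfill$\Box$

\subsection{Attention below the threshold}

The aim is to show that every solution of \eqref{eq:fixed} is nondegenerate. For $P,Q\in\mathbb S_+(n)$ and skew $X$, let
\[
\Gamma:=\skw\tfrac12\log(P^{-1}Q),\qquad
\mathcal BX:=-\frac d{dt}\Big|_{t=0}\skw\tfrac12\log\big(P^{-1}e^{-tX}Qe^{tX}\big).
\]
Neither changes when $P$ or $Q$ is multiplied by a positive scalar. A lower bound on $\mathcal B$ alone is not enough, since the curvature of the rotation group also works against us when $\Gamma\ne0$. The last term in the next estimate pays for it.

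\begin{lemma}\label{lem:key}
Let $0<s<s_*$ satisfy $\sinh^2s>2$, and put $\nu=s\tanh s<1$. If $e^{-s}I\le P,Q\le e^sI$, then $\|\Gamma\|\le0.76$ and, for all skew $X$,
\[
\langle X,\mathcal BX\rangle\ge-\nu\|X\|_F^2+0.35\,\big\|\tfrac12[\Gamma,X]\big\|_F^2 .
\]
\end{lemma}

{\em Proof}: Write $\sh,\ch,\tnh$ for $\sinh s,\cosh s,\tanh s$. Since $\sinh^2s_*=2.2767\ldots$, we have $2<\sh^2<2.28$. Put
\[
\mathcal Q:=\langle X,\mathcal BX\rangle+\nu\|X\|_F^2 .
\]

{\em Step 1: An integral representation.} For $v\in\mathbb R$, let $P_v=e^{v/2}P$, $Q_v=e^{-v/2}Q$, and
\[
G=(P_v+Q_v)^{-1},\quad H=P_vGQ_v,\quad Y=G(P_v-Q_v),\quad V=\sym Y,\quad W=\skw Y .
\]
The matrix $H$ is symmetric. We add a subscript to these matrices when the value of $v$ matters. From $\log(P^{-1}Q)=\int_{\mathbb R}\big(\frac{e^v}{1+e^v}I-GP_v\big)dv$ we get
\begin{equation}\label{eq:integral}
\Gamma=-\frac14\int W\,dv,\qquad
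\langle X,\mathcal BX\rangle=\frac14\int b_v\,dv,\qquad
b_v:=\trace\big([P_v,X]G[Q_v,X]G\big).
\end{equation}
Abbreviate $\{M\}:=\langle X,MXM\rangle$. Expanding the commutators, with $GP_v=\frac12(I+Y)$ and $GQ_v=\frac12(I-Y)$, gives
\begin{equation}\label{eq:b}
2b_v=\{H+G\}-\{H-G\}+\{V\}+\{W\}-\{I\}.
\end{equation}
Introduce
\[
\tau=\tanh\frac v2,\qquad \mu=\ch\sech\frac v2,\qquad k=\sh^2(1-\tau^2),
\]
so that $\mu^2+\tau^2=1+k$, and set
\[
R=\mu(H+G)+\tau V,\qquad U=\mu V-\tau(H+G),\qquad N_v=(R-I)/k .
\]
Then $\{H+G\}+\{V\}=(\{R\}+\{U\})/(1+k)$. In Steps 2 and 3 we prove that $N_v\ge0$ and that
\begin{subequations}\label{eq:three}
\begin{align}
b_v+\frac k{1+k}\|X\|_F^2&\ge\frac1{4k}\|[W,X]\|_F^2-\frac{k(k-2)_+}{1+k}\langle X,N_vX\rangle,\label{eq:I}\\
4\ch^2\langle X,G_0XH_0\rangle-\|X\|_F^2&\ge\sh^2\langle X,N_0X\rangle,\label{eq:II}\\
\|W\|&\le\frac k{2\sqrt{1+k}} .\label{eq:III}
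\end{align}
\end{subequations}

{\em Step 2: Reduction to two-point spectra.} Fix $v$, and let $p_\pm=e^{v/2\pm s}$ and $q_\pm=e^{-v/2\pm s}$. We use Halmos's dilation: a symmetric matrix with spectrum in an interval is a corner of one of twice the size, whose eigenvalues are endpoints of that interval. Work on three copies of $\mathbb R^n$, and let $\iota$ be the inclusion of the first.

Dilating $(P_v+q_-I)^{-1}$ into the second copy, we find $\tilde P$ with spectrum in $\{p_\pm\}$, equal to $p_-I$ on the third copy, such that $\iota^\top(\tilde P+q_-I)^{-1}\iota=(P_v+q_-I)^{-1}$. In the same way we find $\tilde Q$ with spectrum in $\{q_\pm\}$, equal to $q_-I$ on the second copy, such that $\iota^\top(\tilde Q+p_-I)^{-1}\iota=(Q_v+p_-I)^{-1}$.

The matrix $j_P=(\tilde P+q_-I)^{-1}\iota(P_v+q_-I)-\iota$ has range in the second copy, so $\tilde Qj_P=q_-j_P$. With $\tilde G=(\tilde P+\tilde Q)^{-1}$, and $j_Q$ defined analogously, this gives
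\[
\tilde G\tilde P\iota=\tilde G\iota P_v-j_P,\qquad \tilde G\tilde Q\iota=\tilde G\iota Q_v-j_Q .
\]
Multiply the sum and the difference of these identities by $\iota^\top$, and multiply the first by $\iota^\top\tilde Q$. We find that $G$, $Y$ and $H$ are the leading corners of the corresponding matrices for $(\tilde P,\tilde Q)$. Pad $X$ with zeros. By \eqref{eq:b}, every term in \eqref{eq:three} is then unchanged, except that $\|[W,X]\|_F$ and $\|W\|$ can only grow. It therefore suffices to prove \eqref{eq:three} and $N_v\ge0$ when the spectra of $P,Q$ lie in $\{e^{\pm s}\}$.

{\em Step 3: Two-point spectra.} By the two-subspace theorem \cite{Halmos}, two reflections decompose orthogonally into common blocks of size one or two. Complete each block of size one by a decoupled coordinate on which both reflections take the opposite signs. On every block we then have, with $\sigma_x,\sigma_z$ the real Pauli matrices,
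\[
P=\ch I+\sh(\cos\phi\,\sigma_z+\sin\phi\,\sigma_x),\qquad
Q=\ch I+\sh(\cos\phi\,\sigma_z-\sin\phi\,\sigma_x).
\]
Put $d=1+k\sin^2\phi$. Then $\det(P_v+Q_v)=4d\cosh^2(v/2)$, and
\begin{align*}
d\,(H+G)&=\mu I-\tau\sqrt k\sin\phi\,\sigma_x, & d\,(H-G)&=\sqrt k\cos\phi\,\sigma_z,\\
d\,V&=\tau I+\mu\sqrt k\sin\phi\,\sigma_x, & d\,W&=k\sin\phi\cos\phi\,\sigma_x\sigma_z .
\end{align*}
Let $r=(1+k)/d$, and define $\psi$ by $\sin\psi=\cos\phi/\sqrt d$ and $\cos\psi=\sqrt r\sin\phi$. Then $r=1+k\sin^2\psi$, and
\[
R=rI,\quad U=\sqrt{kr}\cos\psi\,\sigma_x,\quad
H-G=\frac{\sqrt{kr}\sin\psi}{\sqrt{1+k}}\sigma_z,\quad
W=\frac{k\sin\psi\cos\psi}{\sqrt{1+k}}\sigma_x\sigma_z .
\]
This proves $N_v\ge0$ and \eqref{eq:III}.

Consider the block of $X$ that joins two blocks with parameters $(\psi,r)$ and $(\psi',r')$. Expand it in the orthogonal basis $I,\sigma_x,\sigma_z,\sigma_x\sigma_z$, on which conjugation by $\sigma_x$ and $\sigma_z$ acts by signs $\varepsilon_x$ and $\varepsilon_z$. If we write $2\langle X,N_vX\rangle=\langle X,N_vX+XN_v\rangle$, all the quadratic forms in question are diagonal in this basis. Replace $\psi'$ by $-\varepsilon_x\varepsilon_z\psi'$, and put $p=\cos(\psi-\psi')$ and $q=\cos(\psi+\psi')$. Shifting $\psi'$ by $\pi$ if necessary, assume that $p\ge0$. The diagonal coefficients are
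\begin{align*}
2(1+k)b_v+2k\|X\|_F^2:&\quad k(2-pq)+\tfrac12k^2p(p-q)\pm kp\sqrt{rr'},\\
(1+k)\|[W,X]\|_F^2:&\quad k^2p^2(1-q^2),\\
2\langle X,N_vX\rangle:&\quad 1-pq .
\end{align*}
Also $\sqrt{rr'}\le\frac12(r+r')=1+\frac k2(1-pq)$. Hence the coefficient of $b_v+\frac k{1+k}\|X\|_F^2-\frac1{4k}\|[W,X]\|_F^2$ is at least
\[
\frac k{4(1+k)}\Big((1-pq)^2+(1-p)\big(3+p-kp(1+q)\big)\Big).
\]
Since $3+p-kp(1+q)\ge-2(k-2)_+$ and $0\le1-p\le1-pq$, this proves \eqref{eq:I}. At $v=0$ we have $4\ch^2\langle X,GXH\rangle=\{R\}-(1+k)\{H-G\}$, whose coefficient is at least
\[
rr'-\sqrt{r(r'-1)\,r'(r-1)}\ge\tfrac12(r+r').
\]
This proves \eqref{eq:II}.

{\em Step 4: Comparison with $v=0$.} We return to general $P,Q$. It remains to absorb the last term of \eqref{eq:I}, which is present only for $v$ near zero. Let $M=\frac12(P+Q)$, $\Delta=\frac12(P-Q)$, and $F_v=(M+\tau\Delta)^{-1}$. Then $\tau Y-I=-(1-\tau^2)F_vM$, and the definition of $N_v$ becomes
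\[
\frac{2\sh^2}{\ch}N_v=(M-\ch^{-1}I)F_v(M-\ch^{-1}I)+\tnh^2F_v-\Delta F_v\Delta .
\]
In particular,
\[
\frac{2\sh^2}{\ch}N_0=T+M^{-1}(I-M/\ch)^2\ge T,\qquad T:=\tnh^2M-\Delta M^{-1}\Delta .
\]
The eigenvalues $z$ of $M^{-1/2}\Delta M^{-1/2}$ satisfy $|z|\le\tnh$. With $\omega=(1-\tau^2\tnh^2)^{-1}$, they obey
\[
\frac1{1-\tau^2z^2}\le\omega,\qquad
\frac{z^2}{1-\tau^2z^2}\ge\omega z^2-\omega(\omega-1)(\tnh^2-z^2).
\]
For $F=\frac12(F_v+F_{-v})$, these say that $F\le\omega M^{-1}$ and $\Delta F\Delta\ge\omega\Delta M^{-1}\Delta-\omega(\omega-1)T$. It follows that $\frac12(N_v+N_{-v})\le\omega^2N_0$. Since $\omega=\ch^2/(1+k)$ and $(3.28/3)^2<1.2$,
\begin{equation}\label{eq:Harnack}
\tfrac12(N_v+N_{-v})\le1.2\,N_0\quad\mbox{whenever }k\ge2 .
\end{equation}

{\em Step 5: A bound at $v=0$.} Write $P=g\diag(e^{-\lambda_i})g^\top$ and $Q=g\diag(e^{\lambda_i})g^\top$, so that $|\lambda_i|\le s$. Let $\alpha$ and $\beta$ be the skew and symmetric parts of $g^{-1}Xg$, and let $x_{ij}=|\lambda_i-\lambda_j|/2\le s$. Sums below run over $(i,j)$, with indices suppressed. We have $\|X\|_F^2=-\trace(X^2)=\sum(\alpha^2-\beta^2)$, and substitution in \eqref{eq:integral} gives
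\[
b_v=\sum\frac{\beta^2\cosh^2x-\alpha^2\sinh^2x}{\cosh(\lambda_i-v/2)\cosh(\lambda_j-v/2)} .
\]
Integrating in $v$,
\begin{equation}\label{eq:Q}
\mathcal Q=\sum\big((\nu-x\tanh x)\alpha^2+(x\coth x-\nu)\beta^2\big),
\end{equation}
and all coefficients here are nonnegative.

In an eigenbasis of $P$ one sees that $\frac14\|P^{-1/2}[P,X]P^{-1/2}\|_F^2\le\sh^2\|X\|_F^2$, and the same holds for $Q$. The mean of the two left sides is $\sum(\beta^2\cosh^2x+\alpha^2\sinh^2x)$. With $w=\ch^{-2}<\frac13$, we obtain
\[
\sum\beta^2\le w\sum(\sh^2-\sinh^2x)\alpha^2 .
\]
Moreover,
\[
4\langle X,G_0XH_0\rangle=\sum\frac{\alpha^2+\beta^2}{\cosh\lambda_i\cosh\lambda_j}\le\sum(\alpha^2\sech^2x+\beta^2).
\]
Thus \eqref{eq:II} gives $\tnh^2\langle X,N_0X\rangle\le\sum\chi(x)\alpha^2$, where
\[
\chi(x)=\sech^2x-w+w(1+w)(\sh^2-\sinh^2x).
\]
Now $\chi(s)=0$. On $[0,s]$ we have $w\le\sech^2x$ and $2(1+w)\le\frac52+\frac w2$, so
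\[
-\chi'(x)\le2\tanh x\,(\sech^2x+1+w)\le\tfrac52\tanh x\,(1+\sech^2x)\le\tfrac52(x\tanh x)' .
\]
Hence $\chi(x)\le\frac52(\nu-x\tanh x)$, and by \eqref{eq:Q},
\begin{equation}\label{eq:N0}
\tnh^2\langle X,N_0X\rangle\le\tfrac52\mathcal Q .
\end{equation}

{\em Step 6: Integration.} The substitution $dv=2\,d\tau/(1-\tau^2)$ gives
\[
\frac14\int k\,dv=\sh^2,\qquad\frac14\int\frac k{1+k}\,dv=\nu,\qquad
\int(k-2)_+dv\le\frac43\sh^4\Big(1-\frac2{\sh^2}\Big)^{3/2}<0.3 .
\]
Integrate \eqref{eq:I}. Apply Cauchy--Schwarz to its first term on the right, and \eqref{eq:Harnack}, \eqref{eq:N0} and $k/(1+k)\le\tnh^2$ to the second. The result is
\[
\mathcal Q\ge\frac1{\sh^2}\big\|\tfrac12[\Gamma,X]\big\|_F^2-\frac{0.3\cdot1.2\cdot2.5}4\,\mathcal Q .
\]
Since $1/(1.225\cdot2.28)>0.35$, the main estimate follows. Finally, \eqref{eq:III} and Cauchy--Schwarz give $\|\Gamma\|\le\frac12\sqrt{\sh^2\nu}<0.76$. \hfill$\Box$

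\medskip
{\em Proof of Theorem \ref{thm:att}(i)}: Choose $s$ as in Lemma \ref{lem:key} with $e^{2s}\ge\kappa$. After scaling, the lemma applies to $P=\Sigma_0$ and $Q=e^{-\Omega}\Sigma_1e^\Omega$ for every skew $\Omega$. Consider the homotopy
\[
\Psi_h(\Omega):=\Omega-h\skw L(\Omega),\qquad h\in[0,1].
\]
At a zero, $\Omega=h\Gamma$, so $\|\Omega\|\le0.76$. The derivative there is
\[
D\Psi_h=(\mathcal D^{-1}+h\mathcal B)\mathcal D,\qquad \mathcal D=\frac{1-e^{-\ad\Omega}}{\ad\Omega}.
\]
The operator $\ad\Omega$ is skew-adjoint, with eigenvalues $2iy$, $|y|\le0.76$. The corresponding eigenvalues of the symmetric part of $\mathcal D^{-1}$ are $y\cot y\ge1-0.35y^2$. By Lemma \ref{lem:key},
\[
\langle X,(\mathcal D^{-1}+h\mathcal B)X\rangle
\ge(1-h\nu)\|X\|_F^2+0.35(h-h^2)\big\|\tfrac12[\Gamma,X]\big\|_F^2
\ge(1-\nu)\|X\|_F^2 .
\]
As $\|\mathcal D^{-1}\|\le2$, we have $\|(D\Psi_h)^{-1}\|\le2/(1-\nu)$ at every zero. The zeros are thus nondegenerate and confined to a compact set, so their number does not depend on $h$. At $h=0$ it is one. Hence \eqref{eq:fixed} has exactly one solution.

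The first two derivatives of $\Omega\mapsto\skw L(\Omega)$ are bounded by a polynomial in $n$, since the scaled spectra of $P,Q$ stay in $[e^{-s},e^s]$. So the zero of $\Psi_h$ moves at polynomially bounded speed, and Newton's method converges quadratically on a ball of inverse-polynomial radius around it. Polynomially many increments of $h$, each followed by a Newton step, lead from $\Omega=0$ into that ball for $h=1$. Further Newton steps give accuracy $2^{-b}$. Each step tolerates rounding, and uses only linear algebra, exponentials of bounded matrices, and the geometrically convergent series for
\[
\log(P^{-1}Q)=2\operatorname{artanh}\big((P+Q)^{-1}(Q-P)\big).
\]
The total time is polynomial, and $L_0=L(\Omega)$ and $\mathcal A=E(\Omega)$ are evaluated in the same way. \hfill$\Box$

\subsection{Attention above the threshold}

We first solve a planar problem. Let
\[
\Sigma_0=\diag(e^{s+h},e^{-s-h}),\qquad\Sigma_1=\diag(e^{-s+h},e^{s-h}),
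\]
and let $\Omega$ generate the rotation by $\vartheta$. Then $L(\Omega)$ has eigenvalues $\pm x$, and $E(\Omega)$ equals
\begin{equation}\label{eq:plane}
e(\vartheta)=2\vartheta^2+2x^2,\qquad\sinh^2x=\cos^2\vartheta\sinh^2s+\sin^2\vartheta\sinh^2h .
\end{equation}
At $h=0$, as $\vartheta$ runs over $[0,\pi/2]$, the number $x$ decreases from $s$ to $0$, and differentiation gives
\begin{equation}\label{eq:second}
e_{\vartheta\vartheta}=4(1+x_\vartheta^2)(1-x\tanh x),\qquad
e_{ss}=4-4(1-x_s^2)(1-x\tanh x),
\end{equation}
where $x_s=\tanh x\coth s$. Also $e'(0)=0$ and $e'(\pi/2)>0$.

Suppose that $s>s_*$. Then $e$ is first strictly concave and then strictly convex on $[0,\pi/2]$. It has a unique minimizer $\vartheta_*$ there, which is interior and satisfies $x\tanh x<1$. Since $x^2$ is even and $\pi$-periodic in $\vartheta$, the global minimizers are $\pm\vartheta_*$, and both are nondegenerate. Thus the minimum value $c(s,h)$ is smooth near $h=0$ and even in $h$. At $h=0$,
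\begin{equation}\label{eq:signs}
c_{ss}\le e_{ss}<4,\qquad c_{hh}=e_{hh}>0 .
\end{equation}

{\em Proof of Theorem \ref{thm:att}(ii)}: Fix a rational $s>s_*$ with $e^{2s}<\kappa$, and write $c=c(s,0)$. Let $n=2m\ge4$. For $\mathbf F=(F,G,F',G')\in\mathbb S_0(m)^4$, let $E(\Omega;\mathbf F)$ be the function of Lemma \ref{lem:static} for the pair
\begin{align*}
\log\Sigma_0&=\diag(sI+F+G,\ -sI-F'-G'),\\
\log\Sigma_1&=\diag(-sI-F+G,\ sI+F'-G').
\end{align*}

First, we locate the minimizers at $\mathbf F=0$. The value $mc$ is attained on the manifold
\[
\mathcal O=\{\Omega_U:U\in\mathrm O(m)\},\qquad\Omega_U=\vartheta_*\begin{bmatrix}0&-U^\top\\U&0\end{bmatrix}.
\]
Split an arbitrary $\Omega$ into its block-diagonal part $\Omega_d$ and its off-diagonal part $\Omega_o$. Let $\vartheta_j$ be the principal angles between $\mathbb R^m\oplus0$ and its image under $e^\Omega$. The curve $e^{t\Omega}(\mathbb R^m\oplus0)$ has length $\|\Omega_o\|_F/\sqrt2$ in the Grassmannian, where its endpoints are at distance $(\sum\vartheta_j^2)^{1/2}$. By the two-subspace theorem,
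\[
E(\Omega;0)=\|\Omega_d\|_F^2+\Big(\|\Omega_o\|_F^2-2\sum\vartheta_j^2\Big)+\sum e(\vartheta_j)\ge mc .
\]
Suppose that $E(\Omega;0)=mc+\eta^2$ with $0\le\eta\le1$. Then $\|\Omega_d\|_F\le\eta$ and $\vartheta_j=\vartheta_*+O(\eta)$. The singular values $\omega_j$ of the lower block of $\Omega_o$ satisfy $\sum\omega_j^2\le m\vartheta_*^2+O(\eta)$. The principal angles for $e^{\Omega_o}$ are $\dist(\omega_j,\pi\mathbb Z)$, and they are within $O(\eta)$ of those for $e^\Omega$. So $\omega_j\ge\vartheta_*-O(\eta)$ for all $j$, and hence $\omega_j=\vartheta_*+O(\eta)$. We conclude that
\begin{equation}\label{eq:growth}
\dist(\Omega,\mathcal O)=O(\eta).
\end{equation}
In particular, the Hessian of $E(\cdot\,;0)$ normal to $\mathcal O$ is bounded below by an inverse polynomial.

Next, we perturb the data to $\epsilon\mathbf F$, with $\mathbf F=O(1)$. The derivatives of $\trace(L^2)$ up to order three, in $\Omega$ and the data, are $O(1)$. The function $E$ is invariant under simultaneous conjugation of $\Omega$ and the data by $\mathrm O(m)\times\mathrm O(m)$. Its derivative in the data vanishes on $\mathcal O$, because at $\Omega_I$ it is a conjugation-invariant linear form in traceless matrices. Hence
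\[
E(\Omega;\epsilon\mathbf F)-E(\Omega;0)=O\big(\epsilon\min\{1,\dist(\Omega,\mathcal O)\}+\epsilon^2\big).
\]
By \eqref{eq:growth}, every minimizer is then within $O(\epsilon)$ of $\mathcal O$. Taylor expansion at the nearest point of $\mathcal O$ gives
\begin{equation}\label{eq:expansion}
\mathcal A=mc+\epsilon^2\min_{U\in\mathrm O(m)}W_U(\mathbf F)+O(\epsilon^3).
\end{equation}
Here $W_U(\mathbf F)$ is the minimum, over $Y$ normal to $\mathcal O$ at $\Omega_U$, of the quadratic Taylor term of $E(\Omega_U+Y;\mathbf F)$.

We compute $W_U$ by symmetry. We have $W_U(\mathbf F)=W_I(F,G,U^\top F'U,U^\top G'U)$, and $W_I$ is a quadratic form invariant under simultaneous conjugation. Since $\mathbb S_0(m)$ is an absolutely irreducible representation of $\mathrm O(m)$, the form $W_I$ is a linear combination of traces of pairwise products of its arguments. It is therefore determined by diagonal data. For such data the unique minimizing $Y$ is invariant under sign changes of the $m$ coordinate planes, so it acts in each plane separately. Each plane then contributes the quadratic Taylor term of
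\[
\tfrac12(f-f')^2+c\Big(s+\frac{f+f'}2,\ \frac{g+g'}2\Big),
\]
where $f,g,f',g'$ are the diagonal entries for that plane, and the first term accounts for its change of area. For $F'=F$ and $G'=G$ we obtain
\begin{equation}\label{eq:W}
W_U=\frac{c_{ss}}2\|F\|_F^2+\frac{4-c_{ss}}8\|FU-UF\|_F^2+\frac{c_{hh}}8\|GU+UG\|_F^2 .
\end{equation}
The last two coefficients are positive by \eqref{eq:signs}.

Now let $G$ be the adjacency matrix of a graph on $m$ vertices, and let $F$ be diagonal with entries $\ell(j-\frac{m+1}2)$. Comparison with $U=I$ shows that a minimizing $U$ has $\|FU-UF\|_F=O(1)$, uniformly in $\ell$. So $U$ is within $O(1/\ell)$ of a diagonal sign matrix. A sign matrix defines a cut, and for it $\|GU+UG\|_F^2$ is eight times the number of uncut edges. Therefore
\[
\min_UW_U=\frac{c_{ss}}2\|F\|_F^2+c_{hh}\cdot(\mbox{least number of uncut edges})+O(1/\ell).
\]
Choose first $\ell$ and then $1/\epsilon$ polynomially large. The condition numbers are then below $\kappa$. The constants $c,c_{ss},c_{hh}$ can be computed to the required accuracy by bisection for $\vartheta_*$. By \eqref{eq:expansion}, an inverse-polynomial approximation of $\mathcal A$ determines the size of a maximum cut, which is NP-hard to compute \cite{GJSt}.

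Finally, we prove non-uniqueness. The manifold $\mathcal O$ has two components $\mathcal O_\pm$, according to the sign of $\det U$. For all pairs in a small Frobenius ball around the pair $\mathbf F=0$, every minimizer lies near one of them. Thus the ball is covered by two closed sets $\mathcal V_\pm$, consisting of the pairs with a minimizer near $\mathcal O_\pm$.

Call a pair generic if $\Sigma_0$ has simple spectrum and the nonzero entries of $\Sigma_1$, in an eigenbasis of $\Sigma_0$, form a connected graph. A generic pair has only the symmetries $\pm I$. The other pairs form a semialgebraic set of codimension at least two, so the generic pairs in the ball form a connected set. Conjugation by $\diag(1,\dots,1,-1)$ preserves this set and exchanges $\mathcal V_\pm$, so it meets both. Hence some generic pair lies in $\mathcal V_+\cap\mathcal V_-$, and has two minimizers. Scaling $\Sigma_1$ to equalize the determinants only adds a constant to $E$. \hfill$\Box$

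\begin{remark}
The hardness statements concern growing dimension and inverse-polynomial accuracy; they do not exclude approximation within a fixed relative error. Theorem \ref{thm:shear} covers $J_\theta$ when $\theta$ grows with $n$, which is the regime in which \eqref{eq:smooth} guarantees that it approximates shear. We have not determined the threshold for a fixed $\theta$, nor treated the endpoint $\kappa=\kappa_*$.
\end{remark}

\section{Example}

The threshold can be seen in the plane, where $f^{\rm cond}(A)^2=2\trace(A^2)$ for traceless $A$, so that shear and attention have the same optimal paths. Consider the exchange of the two axes of an ellipse,
\[
\Sigma_0=\diag(e^s,e^{-s}),\qquad\Sigma_1=\Sigma_0^{-1}.
\]
The constant gain $\diag(-s,s)$ squeezes the ellipse through a circle, with attention $2s^2$. By \eqref{eq:second}, it is optimal exactly when $s\le s_*$. Beyond this value it remains an extremal, but two mirror-image controls that turn the ellipse do better. Their angles $\pm\vartheta_*$ solve
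\[
\vartheta\cot\vartheta=x\tanh x,\qquad\sinh x=\cos\vartheta\sinh s .
\]
For instance, $\vartheta_*=\pi/4$ at condition number $e^{2s}\approx13.57$, where the turning controls cost about $3.315$ and the constant gain about $3.401$. Theorem \ref{thm:att} shows that, for attention, no pair in any dimension loses uniqueness earlier than this one, and that coupled copies of it become NP-hard as soon as it does.

\end{document}
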